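\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf Sharing a single bit on universal access structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How long must the shares be when a single bit is distributed in an access
structure with $n$ minimal qualified sets? For the universal structure the
entropy method has given a lower bound of about $n/\log_2 n$ bits. We show
that the worst case is linear in $n$: shares of $\lceil n/2\rceil$ bits
always suffice, and every perfect scheme on the universal structure, linear
or not, has a share of more than $(n-1)/5$ bits. If the shares have $d$
bits, $1\le d\le n$, and unqualified sets learn nothing, then the best
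advantage with which all qualified sets of this structure can guess the bit
is of order $\sqrt{d/n}$. For perfect linear schemes whose secret is a
single field element, the optimal share size is exactly $\lceil n/2\rceil$
field elements, over every finite field.

\noindent{\bf Keywords:} secret sharing; share size; short secrets;
information complexity; monotone span programs.

\noindent{\bf MSC numbers:} 94A62, 94A17, 68Q17.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_n$ be the minimal qualified sets of an access structure.
The {\it type} of a participant $p$ is the set $\{j: p\in A_j\}$. The
structure is {\it universal} if every subset of $[n]=\{1,\dots,n\}$ occurs
as a type. We write $\U_n$ for any such structure, and assume $n\ge 2$
throughout. Logarithms are to base $2$.

Structures with three or four minimal qualified sets were studied in
\cite{mp,mpv}. Csirmaz \cite{universal} proved that the complexity of
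$\U_n$, the optimal ratio of the largest share size to the secret size, lies
between $n/(1+\log n)$ and $n/e+O(1)$. The scheme behind the upper bound
lengthens the secret at each step of a recursion. In this note we ask what
happens at the other extreme: {\it how many bits does a participant need
when the secret is a single bit?}

To our knowledge $n/(1+\log n)$ has been the best lower bound for this
question as well. When the parameter is the number of participants, a
similar logarithmic factor was recently removed by Williamson
\cite{ceiling}. His structures have exponentially many minimal qualified
sets, so they do not help here. Bounds specific to short secrets are known
for threshold structures, by work of Kilian and Nisan and of Bogdanov, Guo
and Komargodski, see \cite{bgk}, and for conditional disclosure of secrets
\cite{gkw}. They are at most logarithmic in the number of minimal qualified
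sets.

We show that the answer is $\Theta(n)$. Handling the minimal qualified sets
in pairs costs $\lceil n/2\rceil$ bits, and every perfect scheme on $\U_n$
has a share of entropy at least
$$
   \frac{n-1}2\,\log\frac43=(0.2075\dots)(n-1)
$$
(Theorem \ref{thm:main}). A linear bound survives small constant errors in
both recovery and privacy. With perfect privacy we also find the order of
the whole trade-off between share size and recovery: for $1\le d\le n$,
shares of $d$ bits allow an advantage of order $\sqrt{d/n}$, and no more
(Theorems \ref{thm:advantage} and \ref{thm:main}). Finally, among perfect
linear schemes whose secret is one field element, the pairing scheme is
exactly optimal (Theorem \ref{thm:linear}).

The lower bound for general schemes holds for secrets of every length, but
it does not grow with the length. It improves on \cite{universal} for
secrets shorter than about $(\log n)/5$ bits. It does not determine the
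complexity of $\U_n$, where arbitrarily long secrets are allowed.

\section{Reduction}

In this section we reduce a scheme to a pair of distributions, and single
out the unqualified sets used in the lower bounds.

A {\it scheme for one bit} is a pair $\mu_0,\mu_1$ of distributions on
vectors $y=(y_p)$ of shares, each share coming from a finite set. The dealer
draws from $\mu_s$ when the secret is $s$. For a set $B$ of participants let
$\Delta(B)$ be the total variation distance between the marginals of $\mu_0$
and $\mu_1$ on $B$. This is the maximum of $\mu_1(R=1)-\mu_0(R=1)$ over all
$0$--$1$ valued tests $R$ that read only the shares of $B$. Randomized tests
do no better. The {\it advantage} and the {\it leakage} of the scheme are
$$
  \alpha=\min_j\Delta(A_j),\qquad
  \delta=\max\{\Delta(B): B\mbox{ is unqualified}\}.
$$
The scheme is {\it perfect} if $\alpha=1$ and $\delta=0$. The {\it size}
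$\|p\|$ of the share of $p$ is the larger of the entropies of $y_p$ under
$\mu_0$ and under $\mu_1$. A share written with $d$ bits has size at most
$d$.

A perfect scheme with any non-constant secret gives a perfect scheme for one
bit when we keep only two values of the secret. No single participant of
$\U_n$ is qualified, so this does not change the distribution of any one
share. Our lower bounds on $\|p\|$ for perfect schemes therefore bound the
share entropies for every such secret.

In $\U_n$ choose, in any way, one participant of each type. We call these
participants {\it representatives}, and use the letter $S$ both for a subset
of $[n]$ and for its representative. Thus $S\in A_j$ if and only if
$j\in S$. For $S,T\subseteq[n]$ define a set of representatives by
$$
   C(S,T)=\{S,T\}\cup\big\{\{j\}: j\in[n]\setminus(S\cup T)\big\}.
$$

\begin{claim}\label{claim:cover}
The participants outside $C(S,T)$ form an unqualified set. If
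$j\in S\cup T$, then $A_j\cap C(S,T)\subseteq\{S,T\}$.
\end{claim}
\begin{proof}
The types in $C(S,T)$ cover $[n]$, so $C(S,T)$ meets every $A_j$. A
participant of type $\{l\}$ belongs to $A_l$ only, which gives the second
statement.
\end{proof}

\section{Upper bound}

The constructions of this section work for every access structure with $n$
non-empty minimal qualified sets. The first is an immediate consequence of
the known fact that structures with two minimal qualified sets are ideal,
see \cite{universal}.

\begin{claim}\label{claim:pairing}
An element of any finite field can be shared by a perfect linear scheme in
which everybody receives at most $\lceil n/2\rceil$ field elements. In
particular, a bit can be shared using $\lceil n/2\rceil$-bit shares.
\end{claim}
\begin{proof}
Arrange the minimal qualified sets into $\lceil n/2\rceil$ pairs, pairing
one with itself if $n$ is odd. Independently for each pair $A,A'$, give the
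members of $A\cup A'$ a uniformly random solution of
$$
   \sum_{p\in A}y_p=\sum_{p\in A'}y_p=s.
$$
Both $A$ and $A'$ recover $s$. An unqualified set misses either a member of
$A\cap A'$, or a member of each of $A\setminus A'$ and $A'\setminus A$.
Adding $t$ to the shares of these one or two members maps the solutions for
$s$ bijectively to those for $s+t$, and the unqualified set sees no change.
\end{proof}

With shorter shares one could serve a few randomly chosen minimal qualified
sets, which gives an advantage of order $d/n$ for $d$-bit shares. We can do
quadratically better. As in \cite{bivw}, the two distributions come from the
positive and negative parts of a function that is orthogonal to everything
an unqualified set can compute.

\begin{lemma}\label{lemma:onebit}
There is a scheme with one-bit shares, leakage $0$, and advantage at least
$1/\sqrt n$.
\end{lemma}
\begin{proof}
The shares are signs $y_p=\pm1$. In this proof $\E$ refers to independent
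uniform signs. Put
$$
  \chi_j(y)=\prod_{p\in A_j}y_p,\qquad G=\chi_1+\dots+\chi_n,\qquad
  c=\E\,|G|.
$$
The functions $\chi_j$ are orthonormal and have mean zero. Hence
$0<c\le\sqrt n$, and both $\max(G,0)$ and $\max(-G,0)$ have mean $c/2$. Let
$\mu_1$ and $\mu_0$ have densities $2\max(G,0)/c$ and $2\max(-G,0)/c$ with
respect to the uniform distribution. The densities differ by $2G/c$.

If $B$ is unqualified, then each $\chi_j$ has a factor outside $B$.
Averaging $G$ over the shares outside $B$ gives zero, so $\Delta(B)=0$. On
the other hand,
$$
  \mu_1(\chi_j=1)-\mu_0(\chi_j=1)
   =\E\Big(\frac{1+\chi_j}2\cdot\frac{2G}c\Big)=\frac1c\ge\frac1{\sqrt n},
$$
and $A_j$ can compute $\chi_j$.
\end{proof}

\begin{theorem}\label{thm:advantage}
For every integer $1\le d\le n$ there is a scheme for one bit with $d$-bit
shares, leakage $0$, and advantage at least $\frac15\sqrt{d/n}$.
\end{theorem}
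\begin{proof}
Let $k=2r+1$ be the largest odd number not exceeding $d$, so that
$k\ge d/2$. Run the scheme of Lemma \ref{lemma:onebit} independently $k$
times with the same secret. The leakage remains $0$.

Fix $j$, and put $\eta=1/(2\sqrt n)$. In a single run let $x$ be the
indicator of $\chi_j=1$, and let $e_s$ be its mean when the secret is $s$.
Then $e_1-e_0\ge2\eta$. The members of $A_j$ turn $x$ into a random sign
with conditional mean
$$
   \frac{2\eta}{e_1-e_0}\Big(x-\frac{e_0+e_1}2\Big)\in[-1,1].
$$
This sign has mean $\eta$ when $s=1$ and mean $-\eta$ when $s=0$. They do
this in each run, and take the majority of the $k$ signs.

Let $M(t)$ be the probability that $k$ independent signs of mean $t$ have a
positive sum. We have $\binom{2r}r4^{-r}\ge1/\sqrt{2k}$, and for
$|t|\le\eta$ also $(1-t^2)^r\ge1-r\eta^2\ge7/8$. In this range
$$
  M'(t)=\frac k2\binom{2r}r4^{-r}(1-t^2)^r
   \ge\frac7{16}\sqrt{\frac k2}\ge\frac7{32}\sqrt d.
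$$
Consequently $\Delta(A_j)\ge M(\eta)-M(-\eta)\ge\frac7{32}\sqrt{d/n}$.
\end{proof}

\section{Lower bound}

Here is the idea for perfect schemes. When $S\cup T=[n]$, privacy lets us
change the secret from $0$ to $1$ by changing the shares of $S$ and $T$
only. Stop halfway, after changing the share of $S$, and let every $A_j$
decode. The result is $1$ for $j\in S\setminus T$, and $0$ for
$j\in T\setminus S$. Thus each $j\in S$ with result $0$ must belong to $T$.
If there are many such indices, the new share of $S$ says much about
{\it which participant $T$ is}. If there are few, then most of $S\cap T$ has
result $1$, and the same argument run backwards applies to the share of $T$.

Drawing two sets of shares with a common part resembles the copy
construction of Zhang and Yeung \cite{zy}. Combining a cut-and-paste step
with a coordinatewise estimate of information follows the treatment of set
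disjointness in \cite{bjks}.

\begin{lemma}\label{lemma:hybrid}
Consider a scheme on $\U_n$ with advantage $\alpha$ and leakage $\delta$.
Let $(S,T)$ be a random pair of distinct subsets of $[n]$, with any
distribution. There are numbers $r^0_j,r^1_j\in[0,1]$ with
$r^1_j-r^0_j\ge\alpha$, and random vectors $u,v\in\{0,1\}^n$, such that
\begin{equation}\label{eq:info}
   I(u;T\mid S)\le\E\,\|S\|,\qquad I(v;S\mid T)\le\E\,\|T\|,
\end{equation}
and, conditioned on any value of $(S,T)$,
\begin{equation}\label{eq:hybrid}
\begin{array}{ll}
  \Pr(u_j=1)\ge r^1_j-\delta & \mbox{if } j\in S\setminus T,\\[3pt]
  \Pr(v_j=1)\le r^0_j+\delta & \mbox{if } j\in T\setminus S,\\[3pt]
  \Pr(u_j\ne v_j)\le\delta   & \mbox{if } j\in S\cap T.
\end{array}
\end{equation}
\end{lemma}
\begin{proof}
For each $j$ fix a deterministic test $R_j$ attaining $\Delta(A_j)$. We take
$R_j$ to be defined on {\it all} combinations of shares of $A_j$, including
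those that the dealer never produces. Put $r^s_j=\mu_s(R_j=1)$.

Given $(S,T)$, draw $y$ from $\mu_0$ and $y'$ from $\mu_1$ so that they
agree outside $C(S,T)$ with probability at least $1-\delta$. This is
possible by Claim \ref{claim:cover}: couple the two marginals outside
$C(S,T)$ optimally, and complete each vector according to its own
conditional distribution. Let $z$ be $y$ with the share of $S$ replaced by
$y'_S$. Let $z'$ be $y'$ with the share of $T$ replaced by $y_T$. Define
$$
   u_j=R_j(z),\qquad v_j=R_j(z').
$$

Suppose that $y$ and $y'$ agree outside $C(S,T)$, and let $j\in S\cup T$. By
Claim \ref{claim:cover}, within $A_j$ they can differ only at $S$ and $T$.
If $j\in S\setminus T$, then $T\notin A_j$, so $u_j=R_j(y')$. If
$j\in T\setminus S$, then likewise $v_j=R_j(y)$. If $j\in S\cap T$, then $z$
and $z'$ coincide on $A_j$, because $S\ne T$ and both vectors give $y'_S$ to
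$S$ and $y_T$ to $T$. In this case $u_j=v_j$. This proves (\ref{eq:hybrid}).

The vector $y$ has distribution $\mu_0$ for every value of $(S,T)$, so it is
independent of this pair. As $u$ is a function of $S$, $y$ and $y'_S$,
$$
  I(u;T\mid S)\le I(y;T\mid S)+I(y'_S;T\mid S,y)\le 0+H(y'_S\mid S).
$$
Given $S$, the vector $y'$ has distribution $\mu_1$, so the last term is at
most $\E\,\|S\|$. The other half of (\ref{eq:info}) follows in the same way,
since $y'$ is independent of $(S,T)$ and $v$ is a function of $T$, $y'$ and
$y_T$.
\end{proof}

For a perfect scheme $r^1_j=1$ and $r^0_j=0$. Then (\ref{eq:hybrid}) says
that, with probability one, $u=1$ on $S\setminus T$, $v=0$ on
$T\setminus S$, and $u=v$ on $S\cap T$.

\begin{theorem}\label{thm:main}
In every perfect scheme on $\U_n$ some representative has a share of size at
least
$$
   \frac{n-1}2\,\log\frac43>\frac{n-1}5 .
$$
In every scheme on $\U_n$ whose advantage and leakage satisfy
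$\alpha\ge3\delta$, some representative has a share of size at least
$(\alpha-3\delta)^2(n-1)/9$.
\end{theorem}
\begin{proof}
Put each $j<n$ independently into $S\setminus T$, $S\cap T$ or
$T\setminus S$, with probability $1/3$ each. Put $n$ into $S\setminus T$,
which ensures $S\ne T$. Take $u$ and $v$ from Lemma \ref{lemma:hybrid}, and
for $j<n$ write
$$
\begin{array}{ll}
 a_j=\Pr(u_j=1\mid j\in S\setminus T),\quad &
 b_j=\Pr(u_j=1\mid j\in S\cap T),\\[3pt]
 c_j=\Pr(v_j=1\mid j\in T\setminus S), &
 b'_j=\Pr(v_j=1\mid j\in S\cap T).
\end{array}
$$
With $H_2$ denoting the binary entropy function, let
$$
   J(a,b)=H_2\Big(\frac{a+b}2\Big)-\frac{H_2(a)+H_2(b)}2 .
$$
This is the mutual information between a uniform input bit and an output bit
which equals $1$ with probability $a$ or $b$, according to the input.

Let $T_j$ be the indicator of $j\in T$. These indicators are independent
given $S$, so
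$$
   I(u;T\mid S)\ge\sum_{j<n}I(u_j;T_j\mid S).
$$
The event $j\in S$ has probability $2/3$. Conditioned on this event, $T_j$
is uniform and independent of $S$, so further conditioning on $S$ cannot
decrease its mutual information with $u_j$. The $j$-th term is therefore at
least $\frac23J(a_j,b_j)$. The same reasoning applies to $I(v;S\mid T)$, and
(\ref{eq:info}) gives
\begin{equation}\label{eq:sum}
  \E\,\|S\|+\E\,\|T\|\ \ge\ \frac23\sum_{j<n}
      \big(J(a_j,b_j)+J(b'_j,c_j)\big).
\end{equation}

In a perfect scheme $a_j=1$, $c_j=0$ and $b_j=b'_j$. Mutual information is
convex in the channel, so
$$
  J(1,b_j)+J(b_j,0)=J(1,b_j)+J(1,1-b_j)\ge2J\Big(1,\frac12\Big)
     =\frac32\log\frac43 .
$$
The right hand side of (\ref{eq:sum}) is then at least $(n-1)\log(4/3)$,
which proves the first statement.

In general, (\ref{eq:hybrid}) gives $(a_j-b_j)+(b'_j-c_j)\ge\alpha-3\delta$.
Pinsker's inequality gives $J(a,b)\ge(a-b)^2/(2\ln2)$. Hence
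$$
   J(a_j,b_j)+J(b'_j,c_j)\ge\frac{(\alpha-3\delta)^2}{4\ln2}.
$$
By (\ref{eq:sum}) some representative has a share of size at least
$(\alpha-3\delta)^2(n-1)/(12\ln2)$, and $12\ln2<9$.
\end{proof}

Together with Theorem \ref{thm:advantage} this shows that, for
$1\le d\le n$, the best advantage on $\U_n$ with $d$-bit shares and leakage
$0$ lies between
$$
   \frac15\sqrt{\frac dn}\qquad\mbox{and}\qquad 3\sqrt{\frac d{n-1}}\,.
$$
Since $S\cup T=[n]$ in the proof, privacy was needed only against coalitions
that miss exactly two participants. In terms of alphabets, a perfect scheme
has a share with at least $(2/\sqrt3)^{n-1}$ possible values. The base
$2/\sqrt3$ also occurs in rectangle covers of the disjointness matrix
\cite{al}. The connection is that the complements of $S$ and $T$ are
disjoint, and the results of decoding halfway separate them.

The representatives were chosen arbitrarily. We use this freedom to show
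that large shares are the rule. The Sauer--Shelah lemma \cite{sauer,shelah}
states that if a family has more than $\sum_{t<m}\binom nt$ subsets of
$[n]$, then for some $m$-element set $M$ every subset of $M$ is the
intersection of $M$ with a member of the family.

\begin{theorem}\label{thm:most}
Let $d$ be a positive integer. In a perfect scheme on $\U_n$ at most
$\sum_{t\le5d}\binom nt$ representatives have shares of size at most $d$.
\end{theorem}
\begin{proof}
Otherwise apply the Sauer--Shelah lemma to the types of these
representatives, getting a set $M$ with $5d+1$ elements. Remove the
representatives $\{j\}$ with $j\notin M$, and add a dummy participant of
empty type who has a constant share. We get a perfect scheme on a universal
structure whose minimal qualified sets are the $A_j$ with $j\in M$. The new
type of a participant is the intersection of the old type with $M$. Every
new type thus has a member with a share of size at most $d$, the dummy
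serving for the empty type. Choose these members as representatives. By
Theorem \ref{thm:main} one of them has a share of size greater than
$(|M|-1)/5=d$, a contradiction.
\end{proof}

For example, all but an exponentially small fraction of the $2^n$
representatives receive more than $\lfloor n/11\rfloor$ bits.

In \cite{universal} participants are classified by the number $i$ of minimal
qualified sets that contain them. Sharing the bit separately in each $A_j$
gives such a participant $i$ bits. For $i\le2n/3$ this is optimal up to a
constant factor, however large the shares in the other classes may be.

\begin{theorem}\label{thm:classes}
Let $1\le i<n$. In a perfect scheme on $\U_n$ the average of $\|S\|$ over
the representatives with $|S|=i$ is at least
$\frac12\min\{\lfloor i/2\rfloor,\,n-i\}$.
\end{theorem}
\begin{proof}
Let $k$ be the minimum in the statement and put $t=i-k$. We may assume
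$k\ge1$. Apply Lemma \ref{lemma:hybrid} to a uniformly random pair with
$|S|=|T|=i$ and $|S\cap T|=t$. Such pairs exist because $i+k\le n$. The sets
$$
   Y=\{j\in S:u_j=0\},\qquad Y'=\{j\in T:v_j=1\}
$$
partition $S\cap T$ with probability one. Given $S$, the set $S\cap T$ is
uniform among $\binom it$ possibilities. Given $u$ as well, it has to
contain $Y$, which leaves at most $(t/i)^{|Y|}\binom it$ possibilities.
Hence $I(u;T\mid S)\ge\E\,|Y|\cdot\log(i/t)$, and similarly
$I(v;S\mid T)\ge\E\,|Y'|\cdot\log(i/t)$. By (\ref{eq:info}),
$$
  \E\,\|S\|+\E\,\|T\|\ge t\log(1+k/t)\ge k,
$$
where the last step uses $k\le t$. Both expectations equal the average in
question.
\end{proof}

\section{Lower bound for linear schemes}

In this section schemes are perfect and linear over a finite field $\F$, and
{\it the secret is a single element of $\F$}. These are the schemes given by
monotone span programs \cite{kw}. The dealer draws a uniform vector $x$ from
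a finite dimensional space. The secret is the value $s(x)$ of a non-zero
linear functional, and the share of $p$ is the value $y_p(x)\in\F^{d_p}$ of
a linear map. A set $B$ is qualified exactly when $s$ vanishes on the common
kernel of the maps $y_p$, $p\in B$.

Consequently there are linear functionals $\lambda_{p,j}$, with
$\lambda_{p,j}=0$ for $p\notin A_j$, such that
\begin{equation}\label{eq:recover}
   s(x)=\sum_{p}\lambda_{p,j}\big(y_p(x)\big)
   \quad\mbox{for all $x$ and $j$.}
\end{equation}
Following the general approach of \cite{bgp}, we look at the rank of these
recovery coefficients. For a representative $S$ let
$$
  V_S=\big\{(\lambda_{S,1}(z),\dots,\lambda_{S,n}(z)):z\in\F^{d_S}\big\}
   \subseteq\F^n .
$$
Vectors of this subspace vanish outside $S$. Call $j$ a {\it pivot} of $S$
if some vector in $V_S$ has its first non-zero entry at position $j$. The
number of pivots is $\dim V_S$, which is at most $d_S$.

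\begin{lemma}\label{lemma:pivot}
If $j$ is the smallest element of $S\cap T$, then $j$ is a pivot of $S$ or a
pivot of $T$.
\end{lemma}
\begin{proof}
Write $\one_X\in\F^n$ for the characteristic vector of $X$. By Claim
\ref{claim:cover} there is an $x$ with $s(x)=1$ for which all shares outside
$C(S,T)$ are zero. Substituting it into (\ref{eq:recover}) for the indices
in $S\cup T$ shows that $\one_{S\cup T}\in V_S+V_T$. The same argument with
$C(S,S)$ and $C(T,T)$ gives $\one_S\in V_S$ and $\one_T\in V_T$. Thus
$$
   \one_{S\cap T}=\one_S+\one_T-\one_{S\cup T}=v+w
$$
for some $v\in V_S$ and $w\in V_T$. An index $l<j$ lies outside $S$ or
outside $T$, so one of $v_l$ and $w_l$ is zero. Their sum is zero, so both
are. Since $v_j+w_j=1$, one of the two vectors has its first non-zero entry
at $j$.
\end{proof}

The spaces $V_S$ for different sets $S$ need not be nested, so pivots cannot
be collected greedily. Backward induction gets around this.

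\begin{lemma}\label{lemma:partition}
There is a partition $(S,T)$ of $[n]$, with empty parts allowed, in which
every element is a pivot of the part containing it.
\end{lemma}
\begin{proof}
We prove the following for $j=n+1,n,\dots,1$: every partition $(X,Y)$ of
$\{1,\dots,j-1\}$ extends to a partition of $[n]$ in which each $l\ge j$ is
a pivot of its part. The case $j=n+1$ is trivial, and the case $j=1$ is the
lemma.

Assume the statement for $j+1$, and let $(X,Y)$ be given. Use the assumption
to extend $(X\cup\{j\},Y)$ to $(S_1,T_1)$, and to extend $(X,Y\cup\{j\})$ to
$(S_2,T_2)$. As $X$ and $Y$ are disjoint, the smallest element of
$S_1\cap T_2$ is $j$. By Lemma \ref{lemma:pivot}, $j$ is a pivot of $S_1$ or
of $T_2$. Take $(S_1,T_1)$ in the first case and $(S_2,T_2)$ in the second.
\end{proof}

\begin{theorem}\label{thm:linear}
Fix any finite field. Among perfect linear schemes on $\U_n$ whose secret is
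one field element, the minimum size of the largest share is exactly
$\lceil n/2\rceil$ field elements.
\end{theorem}
\begin{proof}
The partition of Lemma \ref{lemma:partition} satisfies
$d_S+d_T\ge|S|+|T|=n$, so one of these shares has at least
$\lceil n/2\rceil$ elements. The scheme of Claim \ref{claim:pairing} attains
this bound.
\end{proof}

A linear scheme can therefore reach the asymptotic ratio $n/e$ of
\cite{universal} only by sharing a vector of field elements. Enlarging the
field does not help.

The theorem also determines the worst case {\it readability} \cite{emr} of a
monotone DNF with $n$ terms. A monotone formula in which each variable
occurs at most $d$ times yields a linear scheme with at most $d$ field
elements per share \cite{bl}. Hence every monotone formula for $\U_n$
contains some variable at least $\lceil n/2\rceil$ times. Conversely,
pairing the terms of any such DNF and factoring out the common variables of
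each pair uses no variable more often than that.

\end{document}
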